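\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\REC}{$\cG$-\textsc{Recognition}}
\newcommand{\SREC}{$\cG$-\textsc{Strong-Rec}}
\newcommand{\WREC}{$\cG$-\textsc{Weak-Rec}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Recognition versus Reconstruction of Graph Classes\\
in the Deterministic Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the congested clique model, each of $n$ nodes knows its neighborhood in a graph $G$ and may
send $b$ bits per round to every other node. Given a graph class $\cG$, the nodes may want to
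\emph{recognize} it, that is, to decide whether $G\in\cG$. They may also want to
\emph{reconstruct} it, that is, to learn in addition all the edges of $G$ when $G\in\cG$.
Montealegre, Perez-Salazar, Rapaport and Todinca asked when the first task can be solved without
the second. Their example was the class of split graphs, which is recognized in one round with
$\cO(\log n)$ bits although its reconstruction costs $\Omega(n)$.

We show that, for deterministic one-round algorithms, no such gap occurs for any class closed
under subgraphs, except the class of all graphs. If such a class is recognized with bandwidth $b$,
then its $n$-node graphs have degeneracy $\cO(b^3)$, and it can be reconstructed deterministically
in one round with bandwidth $\cO(b^3\log n)$. The constants depend only on the class. In
particular, polylogarithmic bandwidth suffices for its recognition exactly when the set $\cG_n$ of
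its $n$-node graphs has size at most $2^{n\,\mathrm{polylog}\,n}$. We also show that a proper
hereditary class of size $2^{\Omega(n^2)}$ that is recognized deterministically in one round with
bandwidth $o(n^{1/3})$ must contain all split graphs.

The same authors asked whether their two-round reconstruction algorithm for arbitrary classes,
of bandwidth $\cO(\log|\cG_n|/n+\log n)$, can be made deterministic. The answer is no. For
$n\le K\le n^2$, the optimal deterministic two-round bandwidth, in the worst case over classes with
$|\cG_n|\le 2^K$, is $\Theta((K^2/n)^{1/3})$.
\end{abstract}

\section{Introduction}

The \emph{congested clique}~\cite{LPPP} consists of $n$ nodes, with identities
$[n]=\{1,\dots,n\}$, that communicate in synchronous rounds. In one round, a node sends a $b$-bit
message to each other node, and these messages may be different. The number $b\ge1$ is the
\emph{bandwidth}. The input is a graph $G$ on $[n]$, of which node $v$ sees only its neighborhood
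$N_G(v)$. Local computation is free, algorithms may depend arbitrarily on $n$, and all nodes must
know the output at the end.

Let $\cG$ be a set of graphs, and let $\cG_n$ be the set of its members with vertex set $[n]$.
Montealegre, Perez-Salazar, Rapaport and Todinca~\cite{MPRT} considered three problems.
\begin{itemize}
\item \REC: decide whether $G\in\cG$.
\item \WREC: output all the edges of $G$, under the promise that $G\in\cG$.
\item \SREC: output all the edges of $G$ if $G\in\cG$, and reject otherwise.
\end{itemize}
They showed that reconstruction is governed by counting. Each link must carry, in the worst case,
about $\log|\cG_n|/n$ bits, and two rounds of bandwidth $\cO(\log|\cG_n|/n+\log n)$ solve {\SREC}
with private coins. For many hereditary classes one round is enough.

Counting gives no lower bound for recognition, whose output is a single bit, and recognition can
indeed be far easier. There are $2^{\Omega(n^2)}$ split graphs, yet the degree sequence tells
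whether a graph is split, so one deterministic round of bandwidth $\cO(\log n)$ recognizes them.
For other classes, such as graphs of bounded degeneracy, reconstruction appears to be the only way
to proceed. The paper~\cite{MPRT} closes by asking which classes can be recognized without being
reconstructed.

We answer this question, up to a polynomial, for deterministic one-round algorithms and all classes
closed under subgraphs. The difficulty is that we know almost nothing about such a class. The usual
lower bounds attach a gadget to the input, and they need to know when the resulting graph belongs
to the class. But the class could consist only of the subgraphs of one sequence of graphs of large
girth, and then attaching a gadget may take us out of the class whatever the input is. We instead
use the recognition algorithm to \emph{produce new members of the class}. We show that an algorithm
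of small bandwidth cannot accept all the subgraphs of a graph of large minimum degree without also
accepting certain graphs with extra edges. After a constant number of repetitions, these edges form
a forbidden subgraph.

\subsection{Our Results}

A class is \emph{monotone} if it is closed under subgraphs, \emph{hereditary} if it is closed under
induced subgraphs, and \emph{proper} if it is not the class of all graphs. We write $d_n(\cG)$ for
the largest degeneracy of a graph in $\cG_n$. In the one-round results, hidden constants may depend
on the class.

Our main result (Theorem~\ref{thm:main}) concerns every proper monotone class $\cG$. It says that
the optimal deterministic one-round bandwidths of {\REC} and of {\SREC} both lie between
\[
\Omega\bigl(d_n(\cG)^{1/3}\bigr)\qquad\text{and}\qquad \cO\bigl((d_n(\cG)+1)\log n\bigr).
\]
The upper bound is known~\cite{BMN,MT}; the lower bound is new. It follows that recognition with
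bandwidth $b$ implies reconstruction with bandwidth $\cO(b^3\log n)$. It also follows that
cardinality alone decides which proper monotone classes can be recognized in one deterministic
round with polylogarithmic bandwidth (Corollary~\ref{cor:polylog}). The lower bound fails for
hereditary classes, as split graphs show. It also fails with public coins, which allow bipartite
graphs to be recognized in one round with polylogarithmic bandwidth~\cite{AGM}.

The proof has two cases. Section~\ref{sec:sparse} deals with the main case, where the class misses
some bipartite graph. Section~\ref{sec:dense} deals with classes that contain all bipartite graphs,
and there heredity is enough. We prove that a proper hereditary class containing all bipartite
graphs, or all their complements, needs bandwidth $\Omega(n^{1/3})$ for deterministic one-round
recognition. Thus the example of~\cite{MPRT} is unavoidable: a proper hereditary class of size
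$2^{\Omega(n^2)}$ can beat this bound only if it contains all split graphs
(Corollary~\ref{cor:split}).

In Section~\ref{sec:two} we settle another question of~\cite{MPRT}, namely whether their two-round
algorithm for {\SREC} needs its coins. Let $n\le K\le n^2$. We give a deterministic two-round
algorithm of bandwidth $\cO((K^2/n)^{1/3})$ for every set of graphs with $|\cG_n|\le2^K$, and we
prove that some class of this size needs $\Omega((K^2/n)^{1/3})$, even for recognition. For $K=n$
this class needs bandwidth $\Omega(n^{1/3})$ in two deterministic rounds, whereas $\cO(\log n)$
suffices with private coins or with a third round~\cite{MPRT}. The class is obtained by counting
and is not explicit.

\subsection{Related Work}

One-round algorithms are also known as distributed sketches. Becker et al.~\cite{BMN} proved that
deterministic sketches of logarithmic length cannot detect squares or triangles, by turning a
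detection algorithm into a reconstruction algorithm. In their reductions a node sends its messages
for several hypothetical neighborhoods at once, a device that we also use. Classes defined by one
forbidden graph were studied further by Drucker, Kuhn and Oshman~\cite{DKO} and by Kari et
al.~\cite{KMRS}. For many of those particular classes, the known bounds are stronger than ours and
also hold for randomized algorithms. We know of no earlier lower bound for arbitrary monotone
classes.

The work closest to ours in technique is that of Robinson and Tan~\cite{RT}, who proved that
deterministic sketches for connectivity have length $\Omega(n^{1/3})$. (The best upper bound we know
for that problem is $n/3+\cO(\log n)$, by Holm and Lolck~\cite{HL}.) Following Nelson and
Yu~\cite{NY} and Yu~\cite{Yu}, they use many center nodes, each with private neighbors and with
neighbors in a small shared set. A shattering argument gives each center two neighborhoods on which
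it sends the same message, and the shared nodes are too few to report which neighborhoods occur.
Our Lemmas~\ref{lem:collision} and~\ref{lem:switch} refine their argument, so that a prescribed edge
takes part in the change and many groups of centers change together. Their original construction
would be enough for the reduction of Section~\ref{sec:dense}. What is new in
Section~\ref{sec:sparse} is that the construction is carried out inside an arbitrary graph of large
minimum degree, and then iterated on the graphs that the algorithm is forced to accept.

Our two-round lower bound builds on the one-round counting argument and on the padding by isolated
nodes in~\cite[Theorems 4 and 5]{MPRT}. Counting algorithms also yields time hierarchies for the
congested clique~\cite{KS}.

\section{Preliminaries}

\subsection{Some Graph Terminology}

Graphs are simple and logarithms are in base 2. A \emph{class} is a set of graphs closed under
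isomorphism. A \emph{subgraph} is obtained by deleting vertices and edges. The \emph{degeneracy} of
a graph is the largest minimum degree of its subgraphs; we put $d_n(\cG)=0$ if $\cG_n$ is empty. A
graph is \emph{split} if its vertex set is the union of a clique and an independent set. We denote
by $K_{h,h}$ the complete bipartite graph with $h$ vertices on each side. If $\pi$ is a permutation
of the vertices of $G$, then $\pi(G)$ is the graph with edges $\pi(u)\pi(v)$ for $uv\in E(G)$.

We use two known algorithms.

\begin{proposition}[\cite{BMN,MT}]\label{prop:deg}
For $d\ge1$, there is a deterministic one-round algorithm of bandwidth $\cO(d\log n)$ that outputs
the input graph if its degeneracy is at most $d$, and rejects otherwise.
\end{proposition}

\begin{proposition}[{\cite[Theorem 2]{MPRT}}]\label{prop:weak}
For every set of graphs $\cG$, there is a deterministic two-round algorithm for {\WREC} of bandwidth
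$\cO(\log|\cG_n|/n+\log n)$, with an absolute hidden constant.
\end{proposition}

\subsection{One-Round Algorithms and Sketches}

A \emph{sketch of length $B\ge1$} on a set $V$ is a family of functions
$c_v:2^{V\setminus\{v\}}\to\{0,1\}^B$, for $v\in V$. The \emph{transcript} of a graph $G$ on $V$ is
the sequence $(c_v(N_G(v)))_{v\in V}$. A sketch on $[n]$ \emph{recognizes} $\cG_n$ if no graph in
$\cG_n$ has the same transcript as a graph outside $\cG_n$.

A deterministic one-round algorithm of bandwidth $b$ for {\REC} gives a sketch of length $b+1\le2b$
that recognizes $\cG_n$. Indeed, let $c_v$ consist of the message from $v$ to node 1 and one bit
telling whether $v$ is adjacent to node 1. The transcript then determines the output of node~1.

\subsection{Collisions Through a Prescribed Element}

A family of colorings of a set $W$ with $r$ colors \emph{shatters} $Y\subseteq W$ if each of the
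$r^{|Y|}$ colorings of $Y$ extends to a member of the family. We need the following extension of the
Sauer--Shelah lemma.

\begin{proposition}[Karpovsky and Milman~\cite{KM}]\label{prop:km}
A family of $r$-colorings of a $w$-element set that shatters no set of size $B+1$ has at most
$\sum_{j=0}^{B}\binom wj(r-1)^{w-j}$ members.
\end{proposition}

Without the element $u$, the next lemma is essentially due to Robinson and Tan~\cite{RT}. We add a
fourth color to their argument in order to control $u$.

\begin{lemma}\label{lem:collision}
For every $h\ge1$ there is an integer $\lambda_h\ge1$ with the following property. Let
$M\ge\lambda_hB$, let $|W|=3M$, and let $f:2^W\to\{0,1\}^B$. Choose uniformly at random a partition
$(L,P^0,P^1)$ of $W$ into three sets of size $M$, and then an element $u\in P^1$. With probability
at least $1-\frac1{2h}$, there are $T\subseteq L$, $D^0\subseteq P^0$ and $D^1\subseteq P^1$ such
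that
\[
u\in D^1\qquad\text{and}\qquad f(T\cup D^0)=f(T\cup D^1).
\]
\end{lemma}

\begin{proof}
View a partition $(L,P,Z,S)$ of $W$ into four sets, of arbitrary sizes, as a 4-coloring. Call it
\emph{safe} if $f(T\cup D^0)\ne f(T\cup D^1)$ for all $T\subseteq L$, all $D^0\subseteq P$ and all
nonempty $D^1\subseteq Z$.

The safe colorings shatter no set $Y$ of size $B+1$. Indeed, $Y$ has two distinct subsets $A,A'$
with $f(A)=f(A')$, and we may assume that $A'\setminus A\ne\emptyset$. No coloring with
$A\cap A'\subseteq L$, $A\setminus A'\subseteq P$ and $A'\setminus A\subseteq Z$ is safe. By
Proposition~\ref{prop:km}, the number of safe colorings is at most
\[
\sum_{j=0}^B\binom{3M}{j}3^{3M-j}\le 3^{3M}(3eM/B)^B .
\]

Given a partition $(L,P^0,P^1)$ as in the statement, let $X\subseteq P^1$ be the set of elements $u$
for which the conclusion fails. For each $Z\subseteq X$, the coloring $(L,P^0,Z,P^1\setminus Z)$ is
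safe, and it determines both the partition and $Z$. Hence the sum of $2^{|X|}$ over all partitions
is at most the number of safe colorings. There are at least $3^{3M}/(3M+1)^2$ partitions, since the
central trinomial coefficient is the largest one. By Jensen's inequality,
\[
\Pr(u\in X)=\frac{\mathbb E|X|}{M}\le\frac{\log\mathbb E\,2^{|X|}}{M}
\le\frac{2\log(3M+1)}{M}+\frac{\log(3eM/B)}{M/B}.
\]
As $M\ge M/B\ge\lambda_h$, this is at most $\frac1{2h}$ when $\lambda_h$ is large enough.
\end{proof}

\subsection{Frames}

We now apply Lemma~\ref{lem:collision} at many nodes simultaneously.

\begin{definition}
An \emph{$(h,M,t)$-frame} is a set $V$ partitioned into a nonempty set $U$ of \emph{shared
vertices}, a set of $ht$ \emph{centers}, and a set $L_v$ of $M$ \emph{leaves} for each center $v$.
The centers are divided into $t$ \emph{groups} of size $h$, and group $i$ has a \emph{hub}
$u_i\in U$. Each center $v$ of group $i$ is given two disjoint sets $P_v^0,P_v^1\subseteq U$ of size
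$M$, with $u_i\in P_v^1$.
\end{definition}

Different groups may have the same hub, and the subsets of $U$ given to different centers may
overlap arbitrarily.

\begin{lemma}\label{lem:switch}
Consider a sketch of length $B$ on an $(h,M,t)$-frame $V$, where $M\ge\lambda_hB$ and $t\ge8B|U|$.
Then there exist
\begin{itemize}
\item a permutation $\pi$ of $V$ that fixes every center,
\item a set $I\subseteq[t]$ and, for each center $v$ of a group $i\in I$, sets $T_v\subseteq L_v$,
$D_v^0\subseteq P_v^0$ and $D_v^1\subseteq P_v^1$ with $u_i\in D_v^1$,
\item vectors $z,z'\in\{0,1\}^I$ with $(z_i,z'_i)=(0,1)$ for at least $t/40$ indices $i$,
\end{itemize}
such that $\pi(F_z)$ and $\pi(F_{z'})$ have the same transcript. Here, for $y\in\{0,1\}^I$, the graph
$F_y$ on $V$ joins each center $v$ of each group $i\in I$ to $T_v\cup D_v^{y_i}$, and has no other
edges.
\end{lemma}

\begin{proof}
Choose $\pi$ uniformly among the permutations that fix every center. Call a center $v$ of group $i$
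\emph{good} if there are $T_v,D_v^0,D_v^1$ as in the statement with
\[
c_v\bigl(\pi(T_v\cup D_v^0)\bigr)=c_v\bigl(\pi(T_v\cup D_v^1)\bigr).
\]
Condition on the set $W=\pi(L_v\cup P_v^0\cup P_v^1)$. The images of $L_v$, $P_v^0$, $P_v^1$ and
$u_i$ are then distributed as in Lemma~\ref{lem:collision}, so $v$ is good with probability at least
$1-\frac1{2h}$. Therefore all the centers of a given group are good with probability at least $1/2$.
Fix $\pi$ so that the set $I$ of these groups has size $\tau\ge t/2$, and fix the sets
$T_v,D_v^0,D_v^1$ for their centers.

In the transcript of $\pi(F_y)$, the messages of the centers do not depend on $y$. Neither do the
messages of the images of the leaves, whose neighborhoods do not change. Only the vertices of
$\pi(U)$ remain, so there are at most $2^{B|U|}\le2^{\tau/4}$ transcripts. Some $2^{3\tau/4}$ or more
vectors $y$ thus have the same transcript. A Hamming ball of radius $\tau/10$ has at most
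$2^{\tau/2}$ points, so two of these vectors differ in more than $\tau/10$ coordinates. Naming them
$z$ and $z'$ in the right order, we get $(z_i,z_i')=(0,1)$ for at least $\tau/20\ge t/40$ indices.
\end{proof}

\section{Recognizing Sparse Monotone Classes in One Round}\label{sec:sparse}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:sparse}
For every $h\ge1$ there is a constant $C_h$ with the following property. Let $\cG_n$ be a set of
graphs on $[n]$, closed under isomorphism and edge deletion, that is recognized by a sketch of
length $\beta$. If some graph in $\cG_n$ has degeneracy at least $C_h\beta^3$, then some graph in
$\cG_n$ contains $K_{h,h}$ as a subgraph.
\end{theorem}

We first show that the material for frames can be found in any graph of large minimum degree. No
upper bound on the degrees or on the number of vertices is needed.

\begin{lemma}\label{lem:host}
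Let $h,M,\rho$ be positive integers, and let $\Gamma$ be a graph of minimum degree
$d\ge2^{11}h^3M^2\rho$. There are pairwise disjoint nonempty vertex sets $Q$, $U_1,\dots,U_h$ and
$L_q^j$ (for $q\in Q$ and $j\in[h]$) such that:
\begin{itemize}
\item[1)] $|Q|\ge\rho\,(|U_1|+\dots+|U_h|)$;
\item[2)] each $L_q^j$ consists of $M$ neighbors of $q$;
\item[3)] each $q\in Q$ has at least $2M$ neighbors in each $U_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a nonempty vertex set $R$ \emph{heavy} if at least $|R|$ vertices outside $R$ have $d/2$ or
more neighbors in $R$. The smaller side of a maximum cut is heavy. Let $R$ be a heavy set of minimum
size $r$, and let $Q_0$ be a set of $r$ vertices outside $R$, each with at least $d/2$ neighbors in
$R$.

Take a maximal collection of vertex-disjoint stars in $\Gamma$, each with its center in $Q_0$ and
with exactly $hM$ leaves. Let $S$ be the set of vertices they cover. We claim that $|S|\ge r/2$.
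Otherwise $|Q_0\setminus S|>|S|$. By maximality, each vertex of $Q_0\setminus S$ has fewer than $hM$
neighbors outside $S$, and hence more than $d-hM\ge d/2$ neighbors in $S$. So $S$ is heavy and
smaller than $R$, a contradiction. The number of stars is therefore at least $r/(4hM)$.

Let $p=64hM/d$. Independently for each vertex of $R$, put it in at most one of $U_1,\dots,U_h$,
choosing each set with probability $p$. Let $U$ be the union of these sets. Call a star \emph{bad}
if one of its leaves is in $U$, or if its center has fewer than $2M$ neighbors in some $U_j$. The
first event has probability at most $hM\cdot hp\le1/8$. The number of neighbors of the center in
$U_j$ is binomial with mean $\mu\ge32hM$, so by Chebyshev's inequality it is below $\mu/2$ with
probability at most $4/\mu\le\frac1{8h}$. Thus a star is bad with probability at most $1/4$.

By Markov's inequality, more than half of the stars are bad with probability at most $1/2$, and
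$|U|>4hpr$ with probability at most $1/4$. Fix an outcome in which neither happens. Let $Q$ be the
set of centers of the stars that are not bad, and divide the leaves of each $q\in Q$ into sets
$L_q^1,\dots,L_q^h$ of size $M$. All the sets are disjoint, since $Q\cap R=\emptyset$, and
\[
\frac{|Q|}{|U|}\ge\frac{r/(8hM)}{4hpr}=\frac{d}{2^{11}h^3M^2}\ge\rho. \qedhere
\]
\end{proof}

We will give some $h$-tuples of $Q$ common neighbors, one at a time. In each step, a group of
centers can be placed either on a \emph{main} tuple, which has the common neighbors obtained so
far, or on a \emph{spare} tuple, which has a new one. Both placements give members of $\cG_n$.
Lemma~\ref{lem:switch} then forces the sketch to accept a mixture of the two, in which the group has
the old common neighbors and the new one.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let
\[
B=2\beta,\qquad M=\lambda_hB,\qquad \rho=8B\cdot40^h\,h(h+1)+h,
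\]
and choose $C_h$ so that $C_h\beta^3\ge2^{11}h^3M^2\rho$ for all $\beta\ge1$. Let $H_0\in\cG_n$ have
a subgraph $\Gamma$ of minimum degree at least $C_h\beta^3$, and apply Lemma~\ref{lem:host} to
$\Gamma$. Put $k=|U_1|+\dots+|U_h|$ and $t_\ell=8Bk\cdot40^{h-\ell}$ for $0\le\ell\le h$. Then
$|Q|\ge h(h+1)t_0+hk$.

We choose pairwise disjoint $h$-tuples of distinct vertices of $Q$. First we take $t_0$ arbitrary
\emph{main} tuples. Then, for each $j\in[h]$, we take $t_0$ \emph{spare tuples of type $j$}, each
having in $\Gamma$ a common neighbor that belongs to $U_j$. This can be done greedily. At least $hk$
vertices of $Q$ are unused at every moment, and each has a neighbor in $U_j$, so $h$ of them have
the same one.

We prove by induction on $\ell=0,\dots,h$ that there are a graph $H_\ell\in\cG_n$ and a set
$\cM_\ell$ of $t_\ell$ main tuples such that:
\begin{itemize}
\item[(a)] in $H_\ell$, each tuple of $\cM_\ell$ has a common neighbor in each of
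$U_1,\dots,U_\ell$;
\item[(b)] if $q$ lies in a tuple of $\cM_\ell$ or in a spare tuple of type greater than $\ell$,
then $H_\ell$ contains all the edges of $\Gamma$ from $q$ to $U_j\cup L_q^j$, for every $j>\ell$.
\end{itemize}
For $\ell=h$, property (a) gives the required $K_{h,h}$. For $\ell=0$ we take $H_0$ and all the main
tuples. Suppose now that $\ell\ge1$ and that $H_{\ell-1}$ and $\cM_{\ell-1}$ are given.

\medskip\noindent\emph{The frame.}
Match the tuples of $\cM_{\ell-1}$ with distinct spare tuples of type $\ell$. For a vertex $q$ of a
tuple of $\cM_{\ell-1}$, let $q'$ be the vertex in the same position of the matched tuple. We define
an $(h,M,t_{\ell-1})$-frame $V\subseteq[n]$. Its shared set is $U_\ell$, its groups are the tuples of
$\cM_{\ell-1}$, and the leaves of a center $q$ are $L_q^\ell$. The hub $u_i\in U_\ell$ of group $i$
is a common neighbor of the matched spare tuple. For a center $q$ of group $i$ we choose sets of
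size $M$ with
\[
u_i\in P_q^1\subseteq N_\Gamma(q')\cap U_\ell,\qquad
P_q^0\subseteq (N_\Gamma(q)\cap U_\ell)\setminus P_q^1 ,
\]
which is possible by part 3 of Lemma~\ref{lem:host}.

Let $V'$ be the union of the sets $\{q'\}\cup L_{q'}^\ell$ over all centers $q$, and let
$O=[n]\setminus(V\cup V')$. For a center $q$, let $A_q=N_{H_{\ell-1}}(q)\cap O$. From the given
sketch $c$ we define a sketch $\tilde c$ of length $B$ on $V$, by
\[
\tilde c_q(S)=\bigl(c_q(S),\,c_q(S\cup A_q)\bigr)\ \text{ for centers } q,\qquad
\tilde c_w(S)=\bigl(c_w(S),\,c_w(S)\bigr)\ \text{ for other } w\in V.
\]
Since $t_{\ell-1}\ge8Bk\ge8B|U_\ell|$, Lemma~\ref{lem:switch} applies to $\tilde c$. It gives $\pi$,
$I$, $z$, $z'$ and the graphs $F_z$, $F_{z'}$. We extend $\pi$ to $[n]$ by the identity.

\medskip\noindent\emph{Two graphs with the same transcript.}
Let $E$ be the graph on $[n]$ formed by the edges of $H_{\ell-1}$ inside $O$, together with the edges
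from $q$ to $A_q$ for each center $q$ of each group $i\in I$ with $z_i=0$. Define
\[
Y=F_z\cup E,\qquad H_\ell=F_{z'}\cup E .
\]
The permutation $\pi$ fixes the centers and the vertices of $O$, so $\pi(E)=E$. A vertex outside $V$
has the same neighborhood in $\pi(Y)$ and in $\pi(H_\ell)$. A vertex $w\in V$ has the same
neighborhood outside $V$ in both graphs; it is empty or, if $w$ is a center, possibly $A_w$. Its
message under $c$ is thus the same component of its message under $\tilde c$ in both cases. Hence
$\pi(Y)$ and $\pi(H_\ell)$ have the same transcript under $c$.

\medskip\noindent\emph{Both graphs belong to $\cG_n$.}
For each center $q$ of a group $i\in I$ with $z_i=1$, exchange $q$ with $q'$ and $L_q^\ell$ with
$L_{q'}^\ell$. We claim that this relabeling turns $Y$ into a subgraph of $H_{\ell-1}$. It does not
move the edges of $E$, which belong to $H_{\ell-1}$. The edges of $F_z$ at a center $q$ with $z_i=0$
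do not move either, and they go to $L_q^\ell\cup P_q^0$. The edges of $F_z$ at a center $q$ with
$z_i=1$ become edges from $q'$ to $L_{q'}^\ell\cup P_q^1$. Both kinds belong to $H_{\ell-1}$ by (b),
which proves the claim. So $Y$ and $\pi(Y)$ belong to $\cG_n$. Since $c$ recognizes $\cG_n$, so do
$\pi(H_\ell)$ and $H_\ell$.

\medskip\noindent\emph{The invariants.}
Let $\cM_\ell$ consist of $t_{\ell-1}/40=t_\ell$ groups $i$ with $(z_i,z_i')=(0,1)$. Since $z_i=0$,
the centers of such a group keep in $H_\ell$ all their edges to $O$, and $O$ contains
$U_1,\dots,U_{\ell-1}$. Since $z_i'=1$, they are all adjacent to $u_i\in U_\ell$. This proves (a).
The set $O$ also contains all the sets $U_j$ and $L_q^j$ with $j>\ell$, and all the spare tuples of
type greater than $\ell$. So the edges required by (b) belong to $E$.
\end{proof}

\section{Recognizing Dense Hereditary Classes in One Round}\label{sec:dense}

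When the class contains all bipartite graphs, one extra edge is enough, provided that we aim at the
right forbidden graph.

\begin{theorem}\label{thm:dense}
Let $\cG$ be a proper hereditary class that contains all bipartite graphs, or all complements of
bipartite graphs. Every deterministic one-round algorithm for {\REC} has bandwidth
$\Omega(n^{1/3})$, where the constant depends on $\cG$.
\end{theorem}

\begin{proof}
Nodes can complement their inputs, so we may assume that $\cG$ contains all bipartite graphs. Among
all graphs $H\notin\cG$ and all colorings of their vertices with colors 0 and 1, choose a pair with
the smallest number $j$ of monochromatic edges. Then $j\ge1$, and every graph having a 2-coloring
with fewer than $j$ monochromatic edges belongs to $\cG$. Let $xy$ be a monochromatic edge of $H$,
say of color 1, and let $O=V(H)\setminus\{x,y\}$.

Let $c$ be a sketch of length $\beta$ that recognizes $\cG_n$. Put $B=2^{|O|}\beta$, $M=\lambda_1B$
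and $t=16BM$. Consider the $(1,M,t)$-frame $V$ in which all centers have the same two sets
$P^0,P^1$, the shared set is $P^0\cup P^1$, and all groups have the same hub $u\in P^1$. Then
$|V|+|O|=2M+t(M+1)+|O|=\cO(\beta^3)$. It is enough to show that $|V|+|O|>n$.

Suppose not, and regard $V$ and $O$ as disjoint subsets of $[n]$. Apply Lemma~\ref{lem:switch} to
the sketch $\tilde c_w(S)=(c_w(S\cup A))_{A\subseteq O}$ on $V$, which has length $B$, and extend
$\pi$ to $[n]$ by the identity. Let $v$ be the center of a group $i$ with $(z_i,z_i')=(0,1)$. Let
$E$ be the graph on $[n]$ whose edges form a copy of $H-xy$ on $O\cup\{u,v\}$, with $u$ and $v$ in
the roles of $x$ and $y$. It has no edges inside $V$. By the definition of $\tilde c$, the graphs
$\pi(F_z\cup E)$ and $\pi(F_{z'}\cup E)$ have the same transcript under $c$.

The graph $F_{z'}$ contains the edge $uv$. Hence $F_{z'}\cup E$ contains $H$ as an induced subgraph
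and is not in $\cG$. On the other hand, $F_z$ has a proper 2-coloring. For $a\in\{0,1\}$, give color
$a$ to $P^a$, color $1-a$ to the centers whose coordinate in $z$ is $a$, and color $a$ to their
leaves; the remaining vertices are isolated. Both $u$ and $v$ get color 1. Coloring $O$ as in $H$,
we obtain a 2-coloring of $F_z\cup E$ with $j-1$ monochromatic edges. So $F_z\cup E$ is in $\cG$,
which contradicts the assumption that $c$ recognizes $\cG_n$.
\end{proof}

\begin{corollary}\label{cor:split}
Let $\cG$ be a proper hereditary class with $|\cG_n|=2^{\Omega(n^2)}$. If {\REC} has a deterministic
one-round algorithm of bandwidth $o(n^{1/3})$, then $\cG$ contains all split graphs.
\end{corollary}

\begin{proof}
By the theorem of Alekseev~\cite{Ale} and of Bollob\'as and Thomason~\cite{BT}, a hereditary class
has size $2^{o(n^2)}$ unless it contains all bipartite graphs, all their complements, or all split
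graphs. Theorem~\ref{thm:dense} excludes the first two cases.
\end{proof}

\section{From Recognition to Reconstruction}

We can now treat all monotone classes.

\begin{theorem}\label{thm:main}
Let $\cG$ be a proper monotone class, and suppose that {\REC} has a deterministic one-round
algorithm of bandwidth $b=b(n)\ge1$. The following holds, with constants depending only on $\cG$:
\begin{itemize}
\item[1)] $d_n(\cG)=\cO(b^3)$.
\item[2)] There is a deterministic one-round algorithm for {\SREC} of bandwidth
$\cO((d_n(\cG)+1)\log n)=\cO(b^3\log n)$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\cG$ contains all bipartite graphs, then $d_n(\cG)<n=\cO(b^3)$ by Theorem~\ref{thm:dense}.
Otherwise $\cG$ misses a subgraph of $K_{h,h}$ for some $h$. By monotonicity, no member of $\cG$
contains $K_{h,h}$, and Theorem~\ref{thm:sparse} gives $d_n(\cG)<C_h(b+1)^3$. This proves part 1.

For part 2, run the algorithm of Proposition~\ref{prop:deg} with $d=d_n(\cG)+1$. If it rejects, then
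$G\notin\cG$. Otherwise every node knows $G$ and tests locally whether $G\in\cG$.
\end{proof}

\begin{corollary}\label{cor:polylog}
For a proper monotone class $\cG$, the following are equivalent:
\begin{itemize}
\item[1)] {\REC} has a deterministic one-round algorithm of bandwidth $\log^{\cO(1)}n$.
\item[2)] {\SREC} has a deterministic one-round algorithm of bandwidth $\log^{\cO(1)}n$.
\item[3)] $d_n(\cG)\le\log^{\cO(1)}n$.
\item[4)] $|\cG_n|\le2^{n\log^{\cO(1)}n}$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $1\Rightarrow3$, Proposition~\ref{prop:deg} gives $3\Rightarrow2$, and
$2\Rightarrow1$ is immediate. A graph of degeneracy at most $d$ can be oriented with out-degrees at
most $d$, so there are at most $n^{dn}$ such graphs on $[n]$. This gives $3\Rightarrow4$. Finally, if
$d_n(\cG)=d\ge1$, then $\cG$ contains a graph of minimum degree $d$ on some number $m\le n$ of
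vertices. Its spanning subgraphs show that $|\cG_m|\ge2^{md/2}$, which gives $4\Rightarrow3$.
\end{proof}

\section{Revisiting the Two Round Case}\label{sec:two}

We return to arbitrary sets of graphs. The deterministic algorithm of~\cite{MPRT} for {\SREC} spends
two rounds finding a candidate in $\cG_n$ and a third round checking it. We determine the price of
removing the third round. All constants in this section are absolute.

\begin{theorem}\label{thm:two}
Let $K=K(n)$ satisfy $n\le K\le n^2$. The following holds:
\begin{itemize}
\item[1)] For every set of graphs $\cG$ with $|\cG_n|\le2^K$, there is a deterministic two-round
algorithm for {\SREC} of bandwidth $\cO((K^2/n)^{1/3})$.
\item[2)] There is a class $\cG$ with $|\cG_n|\le2^K$ such that every deterministic two-round
algorithm for {\REC}, and hence for {\SREC}, has bandwidth $\Omega((K^2/n)^{1/3})$.
\end{itemize}
\end{theorem}

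\begin{proof}
1) Although the nodes have no candidate after one round, they can already test that the input is
close to some member of $\cG_n$. This test supplies the promise needed for weak reconstruction.

Let $a=\lceil(K^2/n)^{1/3}\rceil$ and $r=\lceil2K/a\rceil$. Let $\cG'_n$ be the set of graphs on
$[n]$ whose adjacency matrix differs in fewer than $r$ rows from that of some graph in $\cG_n$.
Changing an edge changes the rows of both endpoints, so all the changed edges lie inside a set of
fewer than $r$ vertices. Hence $|\cG'_n|\le2^{K+n+r^2}$.

For $i,j\in[n]$, choose independent uniformly random functions $g_{ij}:2^{[n]}\to\{0,1\}^a$, and let
$y_j(G)=(g_{ij}(N_G(i)))_{i\in[n]}$. Say that $G$ \emph{passes test $j$} if $y_j(G)=y_j(H)$ for some
$H\in\cG_n$. A fixed graph $G\notin\cG'_n$ passes test $j$ with probability at most
$2^{K-ar}\le2^{-K}\le2^{-n}$. The tests are independent, so it passes all of them with probability
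at most $2^{-n^2}$. There are fewer than $2^{n^2}$ graphs on $[n]$. We can therefore fix the
functions so that every graph passing all the tests belongs to $\cG'_n$. Every graph of $\cG_n$
passes all the tests.

In the first round, node $i$ sends $g_{ij}(N_G(i))$ to node $j$. In the second round, node $j$ tells
everyone whether $G$ passes test $j$. In parallel, the nodes run the algorithm of
Proposition~\ref{prop:weak} for $\cG'_n$. If some test fails, they reject. Otherwise $G\in\cG'_n$, so
they have reconstructed $G$ and can check locally whether $G\in\cG_n$. The bandwidth is
\[
\cO\bigl(a+(K+n+r^2)/n+\log n\bigr)=\cO(a),
\]
because $r=\cO((Kn)^{1/3})$, $K/n\le a$ and $a\ge n^{1/3}$.

\medskip
2) Let $b=\lfloor(K^2/n)^{1/3}/100\rfloor$ and $m=\lceil4\sqrt{nb}\,\rceil$. We take $n$ large, so
that $\log n\le b\le n$ and $m<n$; for small $n$ we let $\cG_n$ be empty. Call a graph on $[n]$
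\emph{small} if all its edges lie inside $[m]$. A deterministic two-round algorithm of bandwidth $b$
maps each small graph to the \emph{view} of node $n$, that is, to the $2(n-1)b$ bits it receives.
This node is isolated in every small graph, so its view determines its output.

We count these maps. On small graphs, each node has at most $2^m$ possible inputs, and the nodes
outside $[m]$ send fixed messages in the first round. The message from a node to node $n$ in the
second round is thus a function of its input and of at most $mb$ received bits. The whole map is
described by at most
\[
n\cdot2^m\cdot nb+n\cdot2^{m+mb}\cdot b\ \le\ s:=2n^3\,2^{2mb}
\]
bits, so there are at most $2^s$ maps.

Let $\cS$ be a set of $s$ isomorphism types of small graphs, and let $\cG(\cS)$ be the set of all
graphs on $[n]$ having one of these types. Suppose that an algorithm of bandwidth $b$ recognizes
$\cG(\cS)$. Record its map and, for each type in $\cS$, the view produced by one small graph of that
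type. This record determines $\cS$: a type belongs to $\cS$ if and only if some small graph of that
type produces a recorded view. Hence at most $2^{(2nb+1)s}$ sets $\cS$ can be recognized.

Each type has at most $n^m$ labeled copies on $[n]$, so the number $A$ of types is at least
$2^{\binom m2}/n^m$. Using $m^2\ge16nb$, $m<n$ and $\log n\le b$, we get, for large $n$,
\[
\log(A/s)\ge(8nb-n)-nb-(2nb+3\log n+1)>2nb+1 .
\]
The number of sets $\cS$ is $\binom As\ge(A/s)^s>2^{(2nb+1)s}$. So some $\cG(\cS)$ is not recognized
with bandwidth $b$ or less, and we take it as $\cG_n$. It is closed under isomorphism, and
\[
\log|\cG_n|\le\log s+m\log n\le4mb\le20\sqrt n\,b^{3/2}\le K. \qedhere
\]
\end{proof}

\section{Discussion}

For a proper monotone class, the deterministic one-round bandwidth of recognition lies between the
cube root of the degeneracy and the degeneracy itself, up to a logarithmic factor. We do not know
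whether the exponent $1/3$ can be replaced by 1. In our proof, one factor of $b$ pays for the shared
neighbors of a center, one for its leaves, and one for the ratio between centers and shared
vertices. We also do not know whether Theorem~\ref{thm:main} extends to private coins.

Our results suggest a stronger statement, which we have not proved: that deterministic one-round
recognition and strong reconstruction are polynomially equivalent, up to logarithmic factors, for
\emph{every} hereditary class that misses some split graph. Theorem~\ref{thm:main} proves this for
monotone classes, and the results of Section~\ref{sec:dense} prove it for classes of size
$2^{\Omega(n^2)}$. The open case is that of hereditary classes of size $2^{o(n^2)}$ that are not
monotone. There we cannot delete the edges that distinguish the two placements of a center.

\end{document}
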